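\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\def\E{\mathbb{E}}
\def\Prob{\mathbb{P}}
\def\cL{\mathcal{L}}
\def\cR{\mathcal{R}}
\def\cP{\mathcal{P}}
\def\OO{\mathrm{O}}
\allowdisplaybreaks

\title{Cascading Bandits With Feedback\\ and Few Reorderings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An inference cascade passes each query through $K$ models until a scoring module accepts an answer, and the best order of the models must be learnt from user feedback. Policies that may reorder the models in every slot are known to achieve constant regret. We determine how many reorderings this takes. Let $\Gamma_S(T)$ be the smallest factor such that a policy with at most $S$ reorderings in $T$ slots can guarantee regret $\Gamma_S(T)/\Delta$ on every instance, where $\Delta$ is the smallest gap between two error probabilities. For fixed $K$ and acceptance rates, we find $\Gamma_S(T)$ up to constants for all $S$ and $T$. As $S$ grows from zero, it runs through $T,T^{1/3},\dots,T^{1/(2K-3)}$, then through the same powers of $\log T$, and from $S=2K-2$ onwards it is $\log(2+(\log T)/S)$. We also show that a horizon-free bound $\OO(\Delta^{-\alpha})$ takes $\Theta(\log T)$ reorderings if $\alpha=1$, $(K-1)\log^*T+\OO(1)$ if $1<\alpha<2$, and $\log^*T+\OO(1)$ if $\alpha\ge2$.
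\end{abstract}

\begin{IEEEkeywords}
cascade bandits, limited adaptivity, lower bounds
\end{IEEEkeywords}

\section{Introduction}
An edge server can answer queries with several small models arranged in a cascade \cite{frugal}. Each model has a scoring module, and the user receives the first answer that a scoring module accepts. An accepted answer may still be wrong, so the order of the models affects the quality of service. Changing this order means reconfiguring a running system, which an operator may be willing to do only a few times.

Sri Prakash, Karamchandani and Moharir \cite{source} posed the problem of learning the order from binary user feedback. They showed that Explore and Commit and Action Elimination have regret $\Theta(\log T)$, whereas a lower confidence bound (LCB) policy and Thompson Sampling have regret $\OO(1)$. They attribute the difference to adaptivity, since the last two policies may reorder the cascade in every slot.

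We ask how far this adaptivity can be reduced. The learner sees all feedback as it arrives, but may change the order at most $S$ times. With no such limit, the best horizon-free guarantee is of order $1/\Delta$, where $\Delta$ is the smallest gap between two error probabilities. We therefore measure a budget by the factor $\Gamma_S(T)$ that it loses against $1/\Delta$. The learner does not know the gaps.

The model descends from cascading bandits \cite{kveton} and their variant with two-level feedback \cite{cheng}. Constant regret was recently extended to cascades with position costs \cite{kaluguri}, again with unrestricted reordering. It is possible because every ordering yields some feedback on every model, as in bandits with free observations \cite{degenne}. Limited adaptivity has been studied for adversarial experts \cite{altschuler} and for batched bandits \cite{perchet,gao}. Our criterion is the problem-dependent regret of \cite{gao}, which is $T^{1/M}$ for $M$ batches, up to logarithmic factors. For ordinary bandits with a switching budget, the minimax exponent changes once every $K-1$ switches \cite{simchi}, because trying all arms takes that many. The number $K-1$ enters our results for a different reason: exploration needs no switch, but the $K-1$ gaps can lie at $K-1$ different scales.

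The nearest earlier result is due to Cheung, Simchi-Levi and Wang \cite{cheung}. They study pricing with informative prices and a demand curve from a \emph{known finite set}. There, $m$ price changes give regret of the order of the $m$-fold iterated logarithm of $T$, and $\OO(\log^*T)$ changes give constant regret. We borrow their tower of scales and the idea of forcing one change after another. Our Theorems~\ref{thm:rec} and~\ref{thm:rec_lb} adapt their result to a continuum of instances. The remaining theorems show that a different law holds once the guarantee must scale well with unknown gaps. We also use geometric time grids as in \cite{perchet,gao}, and our $\log\log T$ barrier is related to Farrell's lower bound for sequential tests \cite{farrell}.

We make two contributions. First, we determine $\Gamma_S(T)$ for every budget and horizon, with no logarithmic slack. A single policy attains all the rates. The first $K-1$ budgets give powers of $T$, the next $K-1$ give the same powers of $\log T$, and no constant budget improves on $\log\log T$. Second, we determine the budget needed for a horizon-free bound $\OO(\Delta^{-\alpha})$, for every $\alpha$. For $\alpha>1$ the answer is exact up to an additive constant, and it drops by a factor of $K-1$ at $\alpha=2$.

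\section{Problem Setup}
We use the model of \cite{source} with $K\ge2$ arms. The scorer outputs $X_i(t)$ are Bernoulli with means $\mu_i$, independently over arms and slots. In slot $t$ the learner chooses an ordering $\cL_t$ of $[K]$, and the first arm with output one is selected. If this is arm $i$, the user reports an error with probability $p_i$, independently of everything else. The learner observes the selected arm, if there is one, and the report. The reward is one if an arm is selected and no error is reported. An ordering $\cL=(l_1,\dots,l_K)$ thus has mean reward
\[
r_\cL=\sum_{a=1}^K(1-p_{l_a})\mu_{l_a}\prod_{b<a}(1-\mu_{l_b}),
\]
and the regret of a policy $\pi$ on the instance $p\in[0,1]^K$ is
\[
\cR^\pi_p(T)=\E_p\sum_{t=1}^T\Big(\max_\cL r_\cL-r_{\cL_t}\Big).
\]

We fix $\mu\in(0,1)^K$, as the constant regret bounds of \cite{source} also require. Every pattern of scorer outputs then has probability at least
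\[
\kappa=\prod_{i=1}^K\min\{\mu_i,1-\mu_i\}>0.
\]
Let $p_{(1)}\le\dots\le p_{(K)}$ be the sorted error probabilities. The \emph{gaps} are $\Delta_r(p)=p_{(r)}-p_{(r-1)}$ for $2\le r\le K$, and $\Delta=\Delta(p)$ is the smallest gap.

Let $N_t$ be the number of slots $u\in\{2,\dots,t\}$ with $\cL_u\ne\cL_{u-1}$. A policy has \emph{budget} $S$ if $N_T\le S$ on every sample path. Policies may be randomised and may depend on $T$ and $S$. The lower bounds also allow them to know $\mu$, which our algorithms do not use. We study
\[
\Gamma_S(T)=\inf_{\pi\text{ with budget }S}\ \sup_p\ \Delta(p)\,\cR^\pi_p(T).
\]

We assume $T\ge3$ and write $L=\log T$ for the natural logarithm. Let $h_0=1$ and $h_{\ell+1}=e^{h_\ell}$, and put $\log^*T=\min\{\ell:h_\ell\ge T\}$. The letters $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $K$ and $\mu$.

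\section{Results}
We first describe the loss of a fixed ordering. We then give three policies, each followed by a lower bound showing that no policy with the same resources does better.

\subsection{Static Optimal Policy}
Sorting the arms by increasing error probability is optimal \cite[Theorem~1]{source}. Define the \emph{inversion} of an ordering by
\[
g_p(\cL)=\max_{a\le b}\,(p_{l_a}-p_{l_b}).
\]
It is either zero or a \emph{difference}, by which we mean a positive number of the form $p_i-p_j$. Every difference is at least $\Delta$.

\begin{lemma}\label{lem:static}
(i) Every ordering satisfies
\[
\kappa\,g_p(\cL)\le\max_{\cL'}r_{\cL'}-r_\cL\le g_p(\cL).
\]
(ii) For every difference $a$, some gap lies in $(a/K,a]$. If $a_1,\dots,a_n$ are differences with $a_{j+1}\le a_j/K$, then at least $n$ gaps exceed $a_n/K$. In particular, $n\le K-1$.
\end{lemma}
\begin{proof}
Condition on the set of arms with output one. If it is nonempty, $\cL$ selects its first member $i$ and the sorted ordering selects its best member $j$. The loss $p_i-p_j$ lies in $[0,g_p(\cL)]$. It equals $g_p(\cL)$ when the set is a pair that attains the inversion. This proves (i).

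A difference is a sum of at most $K-1$ gaps, and the intervals $(a_j/K,a_j]$ are disjoint. This proves (ii).
\end{proof}

\subsection{Lazy Sort}
All our policies collect data in blocks. In a \emph{block of order $k$}, the current ordering $\cL$ is held until every arm has received $4^k$ new reports. Let $\hat p_i$ be the error frequency in the first $4^k$ of these reports for arm $i$. Let $\hat\cL$ sort the arms by increasing $\hat p_i$, with ties broken by index. The learner computes
\[
G=2^kg_{\hat p}(\cL),\quad D_r=2^k\Delta_r(\hat p),\quad D=\min_rD_r.
\]
The analysis also uses the noise $\xi=2^{k+1}\|\hat p-p\|_\infty$.

\begin{lemma}\label{lem:block}
The noises of different blocks are independent. Given the past, a block of order $k$ has expected length at most $K4^k/\kappa$, and $\Prob(\xi\ge x)\le2Ke^{-x^2/2}$ for $x\ge0$. For every ordering $\cL'$ and every $r$,
\begin{equation}\label{eq:close}
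2^k|g_{\hat p}(\cL')-g_p(\cL')|\le\xi,\qquad|D_r-2^k\Delta_r|\le\xi.
\end{equation}
If $g_p(\hat\cL)>0$, then
\begin{equation}\label{eq:wrong}
D+2^kg_p(\hat\cL)\le\xi.
\end{equation}
\end{lemma}
Proofs omitted from this section appear in the Appendix.

Lazy Sort (Algorithm~\ref{alg:lazy}) runs blocks of order $0,1,2,\dots$ and uses two rules. The first decides when to \emph{request} a reordering. The product $GD$ estimates $\Delta$ times the regret of the block, up to constants, and a request is made only when $G(1+D)$ reaches a target $\gamma$.

The second rule decides whether to \emph{grant} the request. The policy may spend $s$ reorderings freely, and it earns one more for each gap that is known with high confidence. Specifically, gap $r$ is \emph{certified} in a block if $D_r\ge3\theta$. Table~\ref{tab:par} gives the parameters for three ranges of the budget.

\begin{table}[h]
\centering
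\caption{Parameters of Lazy Sort, with $z=2+L/S$}
\label{tab:par}
\setlength{\tabcolsep}{3pt}
\begin{tabular}{l|c|c|c}
Budget & $s$ & $\gamma$ & $\theta$\\ \hline
Low: $S\le K-2$ & $S$ & $T^{1/(2s+1)}$ & $\infty$\\
Middle: $K{-}1\le S\le2K{-}3$ & $S{-}K{+}1$ & $L^{1/(2s+1)}$ & $2\sqrt L$\\
High: $S\ge2K-2$ & $S{-}K{+}1$ & $8K\log(33K^3z^2)$ & $2\sqrt L$
\end{tabular}
\end{table}

\begin{algorithm}
\KwIn{$T$, $S$}
Start from any ordering $\cL$ and set $N=0$\\
\For{$k=0,1,2,\dots$}{
Run a block of order $k$\\
$m_k=|\{r:D_r\ge3\theta\}|$\\
\If{$G(1+D)\ge\gamma$ (request)}{
\If{$N<s+m_k$ (grant)}{$\cL=\hat\cL$, $N=N+1$}
}}
\caption{Lazy Sort}\label{alg:lazy}
\end{algorithm}

The optimal rate turns out to be
\[
\phi_S(T)=\begin{cases}
T^{\frac1{2S+1}},&0\le S\le K-2,\\
(\log T)^{\frac1{2(S-K+1)+1}},&K-1\le S\le2K-3,\\
\log\big(2+\frac{\log T}S\big),&S\ge2K-2.
\end{cases}
\]

\begin{theorem}\label{thm:ub}
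Algorithm~\ref{alg:lazy} has budget $S$, and its regret is at most $C\phi_S(T)/\Delta$ on every instance with $\Delta>0$.
\end{theorem}
\begin{proof}
We have $m_k=0$ for low budgets and $m_k\le K-1$ otherwise, so $N\le S$ always.

Let $M=\lceil\log_4T\rceil\le2L$. Blocks $0,\dots,M$ cover the horizon. For the analysis we run all of them to completion, which can only increase the regret. Let $g_k$ be the true inversion of the ordering held after the decision that ends block $k$. Lemmas~\ref{lem:static} and~\ref{lem:block} give
\begin{equation}\label{eq:decomp}
\cR_p(T)\le C\Big(1+\E\sum_{k<M}4^kg_k\Big).
\end{equation}
Write $\sum_{k<M}4^k\Delta g_k=\Sigma_1+\Sigma_2$, where $\Sigma_2$ collects the blocks that end with a refused request and $\Sigma_1$ collects the others. Since $1\le\gamma\le C\phi_S(T)$, Lemmas~\ref{lem:s1} and~\ref{lem:s2} below complete the proof.
\end{proof}

\begin{lemma}\label{lem:s1}
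$\E[\Sigma_1]\le C\gamma$.
\end{lemma}
\begin{lemma}\label{lem:s2}
$\E[\Sigma_2]\le C\gamma$.
\end{lemma}

The main point in Lemma~\ref{lem:s2} is that each granted request shrinks the inversion by a factor of about $\gamma$.

For the lower bounds we use only instances in $\cP=[1/4,3/4]^K$. Let $\mathcal F_n$ be generated by the random seed of the policy and the observations of the first $n$ slots.

\begin{lemma}\label{lem:tools}
Let $p,p'\in\cP$ and $F\in\mathcal F_n$. On $\mathcal F_n$, the likelihood ratio $d\Prob_{p'}/d\Prob_p$ lies in $[3^{-n},3^n]$, and
\begin{equation}\label{eq:com}
\Prob_{p'}(F)\ge\Prob_p(F)^2\exp(-6n\|p-p'\|_\infty^2).
\end{equation}
If $g_p(\cL_n)\ge\epsilon>0$ on $F$ and $n<n'\le T$, then
\begin{equation}\label{eq:force}
\Prob_p(F,\ N_{n'}=N_n)\le\frac{\cR_p(T)}{\kappa\epsilon(n'-n)}.
\end{equation}
\end{lemma}

Our hard instances are built by starting with all arms tied and separating them one at a time, at finer and finer scales. Put $\epsilon(n)=1/(4\sqrt n)$. An instance has \emph{type $(m,n)$} if $m$ arms are tied at $1/2$, and each remaining arm lies in $(1/2,3/4]$ at distance at least $2\epsilon(n)$ from all other arms. The instance $p^0=(1/2,\dots,1/2)$ has type $(K,n)$ for every $n$. The next lemma shows that each separation forces a reordering. Let $C_1=512K^4/\kappa$.

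\begin{lemma}\label{lem:peel}
Let $1\le\alpha<2$ and $\Gamma\ge1$. Suppose that a policy with budget $S$ has regret at most $\Gamma/\Delta^\alpha$ throughout $\cP$. Let $p$ have type $(m,n)$ with $m\ge2$ and $n\le T$, and let $\Prob_p(N_n\ge j)\ge q>0$.

(i) If $4n\le n'\le T$ and $(n')^{1-\alpha/2}\ge C_1\Gamma\sqrt n/q^2$, then some $p'$ of type $(m-1,n')$ satisfies
\[
\Prob_{p'}(N_{n'}\ge j+1)\ge q^4/(32K^4).
\]

(ii) If $\alpha=1$ and $j=S$, then $T\le C_1\Gamma n/q^2$.
\end{lemma}

\begin{theorem}\label{thm:lb}
Every policy $\pi$ with budget $S$ satisfies
\[
\sup_{p\in\cP}\Delta(p)\,\cR_p^\pi(T)\ge c\,\phi_S(T).
\]
Consequently $\Gamma_S(T)=\Theta(\phi_S(T))$, uniformly in $S$ and $T$.
\end{theorem}
\begin{proof}
Let $\Gamma$ be the supremum. Define $p^+_i=1/4+i/(2K)$, and let $p^-$ list the same values in reverse. Every ordering has inversion at least $1/(2K)$ under one of $p^\pm$, so the first slot alone gives $\Gamma\ge\kappa/(8K^2)$. At the cost of a constant factor, we may therefore replace $\Gamma$ by $\max\{\Gamma,1\}$ and assume that $T$ is large.

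\textbf{Low budgets.} Let $q_0=1$ and $q_{j+1}=q_j^4/(32K^4)$. Put $A=\lceil C_1\Gamma/q_K^2\rceil$ and $n_j=A^{2j}$. We claim that $T\le A^{2S+1}$, which gives the result because $A\le C\Gamma$.

The claim is clear if $n_S>T$. Otherwise, start from $p^0$ and apply Lemma~\ref{lem:peel}(i) $S$ times with $\alpha=1$. This yields an instance of type $(K-S,n_S)$ under which $N_{n_S}\ge S$ with probability at least $q_S$. Since $K-S\ge2$, Lemma~\ref{lem:peel}(ii) gives $T\le An_S$, as claimed.

\textbf{Middle budgets.} Let $s=S-K+1\le K-2$. We show that the policy must keep $K-1$ reorderings in reserve during the first $n=\lfloor L/(8K)\rfloor$ slots. We may assume that $\Gamma\le L$. Let $F=\{N_n>s\}$ and $\beta=\Prob_{p^0}(F)$.

If $\beta>0$, define a policy $\pi'$ with horizon $T-n$ as follows. It draws a seed and a history of $n$ slots from $\Prob_{p^0}(\cdot\mid F)$, and then continues as $\pi$ on the real feedback. This policy has budget $K-2$. The likelihood ratio bound gives
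\[
\cR^\pi_p(T)\ge3^{-n}\beta\,\cR^{\pi'}_p(T-n),\qquad p\in\cP.
\]
The result for low budgets now implies $\Gamma\ge c\,3^{-n}\beta\,T^{1/(2K-3)}$. Since $9^n\le T^{1/(3K)}$, every $p\in\cP$ satisfies
\[
\Prob_p(F)\le3^n\beta\le CL\,T^{-1/(6K)}.
\]
This also holds if $\beta=0$.

Let $\pi''$ have horizon $n$ and follow $\pi$, except that it never reorders again after its $s$th reordering. It agrees with $\pi$ outside $F$, so
\[
\Delta(p)\,\cR^{\pi''}_p(n)\le\Gamma+n\Prob_p(F)\le C\Gamma.
\]
The result for low budgets, applied to $\pi''$, gives $\Gamma\ge c\,n^{1/(2s+1)}$.

\textbf{High budgets.} Let $\bar p_1=\bar p_2=1/2$ and $\bar p_i=1/2+i/(4K)$ for $i\ge3$. Put
\[
A=1+\lceil256K^2\Gamma/\kappa\rceil,\quad n_j=A^j,\quad\epsilon_j=\frac1{4K\sqrt{n_j}}.
\]
Fix $j\ge0$ with $n_{j+1}\le T$. Under $\bar p$, one of the arms $1,2$ precedes the other in $\cL_{n_j}$ with probability at least $1/2$. Call this event $F$, and obtain $p$ by adding $\epsilon_j$ to the error probability of that arm.

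Then $\Delta(p)=\epsilon_j$, and \eqref{eq:com} gives $\Prob_p(F)\ge1/8$. By \eqref{eq:force},
\[
\Prob_p(F,\ N_{n_{j+1}}=N_{n_j})\le\frac{16K^2\Gamma}{\kappa(A-1)}\le\frac1{16}.
\]
So the event $N_{n_{j+1}}>N_{n_j}$ has probability at least $1/16$ under $p$. By \eqref{eq:com}, it has probability at least $2^{-8}e^{-A}$ under $\bar p$. Summing over $j$ yields
\[
S\ge\E_{\bar p}[N_T]\ge2^{-8}e^{-A}\lfloor L/\log A\rfloor.
\]
Hence $\log(2+L/S)\le CA\le C\Gamma$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:lb} concerns guarantees that hold on all instances at once. The hard instance depends on the policy and on $T$. We have not optimised the dependence of the constants on $K$ and $\mu$.
\end{remark}

Regret $\OO(1/\Delta)$ thus takes $\Theta(\log T)$ reorderings. We next show that a slightly weaker dependence on $\Delta$ is much cheaper.

\subsection{Level Sort}
Fix an integer $\ell_0\ge0$. Let $\ell_1=\log^*T-1$ and $\lambda_\ell=\min\{h_\ell,L\}$. Then $\lambda_\ell=h_\ell$ for $\ell<\ell_1$, and $\lambda_{\ell_1}=L$. In Theorems~\ref{thm:level} to~\ref{thm:rec_lb}, constants may also depend on $\ell_0$, $\alpha$ and $\Gamma$, but never on $T$ or $p$.

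Level Sort (Algorithm~\ref{alg:level}) reorders when the estimated inversion is large compared with the radius
\[
\tau_{\ell,k}=2\sqrt{\lambda_\ell+\log(k+1)}.
\]
As long as the noise stays within this radius, $K-1$ reorderings suffice to sort the arms. After $K-1$ reorderings, the policy moves to the next level and demands much stronger evidence.

\begin{algorithm}
\KwIn{$T$, $\ell_0$}
Start from any ordering $\cL$ and set $k=0$\\
\For{$\ell=\ell_0,\dots,\ell_1$}{
\Repeat{$K-1$ reorderings were made at level $\ell$}{
Run a block of order $k$\\
\lIf{$G\ge2K\tau_{\ell,k}$}{$\cL=\hat\cL$}
$k=k+1$}}
Hold $\cL$ until the horizon
\caption{Level Sort}\label{alg:level}
\end{algorithm}

\begin{theorem}\label{thm:level}
Algorithm~\ref{alg:level} has budget $(K-1)(\log^*T-\ell_0)^+$. For each $\alpha\in(1,2)$, its regret is at most $C/\Delta^\alpha$ on every instance.
\end{theorem}

\begin{theorem}\label{thm:level_lb}
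Let $\alpha\in(1,2)$. If a policy with budget $S$ has regret at most $\Gamma/\Delta^\alpha$ throughout $\cP$, then $S\ge(K-1)\log^*T-C$.
\end{theorem}

\subsection{Repeated Explore and Commit}
If regret of order $1/\Delta^2$ is acceptable, the learner can afford to wait until all the gaps are visible. Algorithm~\ref{alg:rec} does this once per level, with fresh data and a time limit.

\begin{algorithm}
\KwIn{$T$, $\ell_0$}
Start from any ordering $\cL$\\
\For{$\ell=\ell_0,\dots,\ell_1$}{
Run new blocks of order $k=0,1,\dots$ until one has $D\ge\sqrt{8\lambda_\ell}$ or $k=\lceil3\lambda_\ell\rceil$\\
Set $\cL=\hat\cL$, computed from the last block}
Hold $\cL$ until the horizon
\caption{Repeated Explore and Commit}\label{alg:rec}
\end{algorithm}

\begin{theorem}\label{thm:rec}
Algorithm~\ref{alg:rec} has budget $(\log^*T-\ell_0)^+$ and regret at most $C/\Delta^2$ on every instance. Its last level ends after at most $C(\log T)/\Delta^2$ slots in expectation.
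\end{theorem}

\begin{theorem}\label{thm:rec_lb}
Let $\alpha\ge2$. If a policy with budget $S$ has regret at most $\Gamma/\Delta^\alpha$ throughout $\cP$, then $S\ge\log^*T-C$.
\end{theorem}

\begin{remark}
It is stated in \cite{source} that every policy which eventually becomes static has regret $\Omega(\log T)$. The proofs there use round-robin exploration, and Theorem~\ref{thm:rec} shows that some such restriction is needed. A policy can commit after $\OO(\log T)$ expected slots and still have constant regret.
\end{remark}

Say that a budget sequence $S(T)$ \emph{supports} $\alpha$ if there is a constant $\Gamma$ such that, for every $T$, some policy with budget $S(T)$ has regret at most $\Gamma/\Delta^\alpha$ on every instance.

\begin{corollary}\label{cor:tri}
No budget sequence supports $\alpha<1$. For $\alpha\ge1$, the sequence $S(T)$ supports $\alpha$ if and only if
\[
\begin{array}{ll}
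S(T)=\Omega(\log T),&\text{when }\alpha=1,\\
S(T)\ge(K-1)\log^*T-\OO(1),&\text{when }1<\alpha<2,\\
S(T)\ge\log^*T-\OO(1),&\text{when }\alpha\ge2.
\end{array}
\]
\end{corollary}
\begin{proof}
The case $\alpha=1$ follows from Theorems~\ref{thm:ub} and~\ref{thm:lb}. The cases $\alpha>1$ follow from Theorems~\ref{thm:level} to~\ref{thm:rec_lb}, since $\ell_0$ is arbitrary.

For $\alpha<1$, consider the two instances obtained from $\bar p$ by adding $\epsilon=1/(4K\sqrt T)$ to arm $1$ or to arm $2$. By \eqref{eq:com}, in each slot one of them has these two arms misordered with probability at least $1/8$. One of them therefore has regret at least $\kappa\epsilon T/16\ge c/\Delta$, and $\Delta=\epsilon\to0$ as $T\to\infty$.
\end{proof}

\section{Illustration}
Table~\ref{tab:five} evaluates Theorems~\ref{thm:ub} and~\ref{thm:lb} for $K=5$, the size simulated in \cite{source}. The entries are proved orders of growth, and we report no experiments.

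Explore and Commit in \cite{source} rotates the cascade $\Theta(\log T)$ times and has regret $\Theta(\log T)$. Lazy Sort obtains regret $\OO(\log T)$ with four reorderings and without knowing the gaps. A fifth reordering gives $\OO((\log T)^{1/3})$. After the eighth, further reorderings do not change the order of $\Gamma_S(T)$ until their number reaches $(\log T)^{1-o(1)}$.

\begin{table}[h]
\centering
\caption{Order of $\Gamma_S(T)$ for five arms, with $L=\log T$}
\label{tab:five}
\setlength{\tabcolsep}{2.5pt}
\begin{tabular}{c|cccc|cccc|cc}
$S$&0&1&2&3&4&5&6&7&8&$\lceil L\rceil$\\ \hline
$\Gamma_S$&$T$&$T^{1/3}$&$T^{1/5}$&$T^{1/7}$&$L$&$L^{1/3}$&$L^{1/5}$&$L^{1/7}$&$\log L$&$1$
\end{tabular}
\end{table}

\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
Draw in advance an independent i.i.d.\ sequence of reports for each block and arm, and reveal its entries as that arm is selected. This gives independence, and Hoeffding's inequality gives the tail bound. Each arm is selected with probability at least $\kappa$ per slot, so it needs at most $4^k/\kappa$ slots on average. Summing over arms bounds the length.

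Differences of coordinates, and differences of order statistics, change by at most $2\|\hat p-p\|_\infty=2^{-k}\xi$ when $p$ is replaced by $\hat p$. This gives \eqref{eq:close}. For \eqref{eq:wrong}, take $i$ before $j$ in $\hat\cL$ with $p_i-p_j=g_p(\hat\cL)$, and add the inequality $\hat p_j-\hat p_i\ge2^{-k}D$.
\end{proof}

In the analysis of Lazy Sort, $k$ ranges over $0,\dots,M-1$, so that $4^k<T$. We write $\xi_k$ for the noise of block $k$. The inversion $g_k$ takes at most $K(K-1)/2$ nonzero values. Summing a geometric series for each value shows that every set $J$ of blocks satisfies
\begin{equation}\label{eq:geo}
\sum_{k\in J}4^k\Delta g_k\le K^2\max_{k\in J}4^k\Delta g_k\le K^2\max_{k\in J}4^kg_k^2.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:s1}]
Consider a block with no refused request and with $g_k>0$. Let $G'$ be the value of $G$ for the ordering held after the decision. Either no request was made or $G'=0$, so $G'(1+D)<\gamma$. Put $x_k=2^kg_k$ and $y_k=2^k\Delta\le x_k$.

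If $\xi_k\le y_k/2$, then \eqref{eq:close} gives $G'\ge x_k/2$ and $D\ge y_k/2$. Hence $x_ky_k\le4\gamma$. By \eqref{eq:geo}, these blocks contribute at most $4K^2\gamma$.

For the other blocks we use $x_k\le\gamma+\xi_k$. By the Cauchy--Schwarz inequality, their expected contribution is at most
\[
\sum_ky_k\E[(\gamma+\xi_k)\mathbf 1\{\xi_k>y_k/2\}]\le C\gamma\sum_ky_ke^{-y_k^2/16}.
\]
The last sum is bounded by an absolute constant, since $y_k$ doubles at each step.
\end{proof}

Call block $k$ \emph{quiet} if $2K\xi_k(1+\xi_k)\le\gamma$. Since $\xi(1+\xi)\le1+2\xi^2$, Lemma~\ref{lem:block} gives
\begin{equation}\label{eq:quiet}
\Prob(\text{block }k\text{ is not quiet})\le3Ke^{-\gamma/(8K)}.
\end{equation}

\begin{lemma}\label{lem:contract}
There is a random variable $V\ge0$, with $\E[V^{2K}]\le C$, for which the following holds. Whenever a quiet block ends with a request, the inversions $g=g_p(\cL)$ and $g'=g_p(\hat\cL)$ satisfy
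\[
g>0\quad\text{and}\quad g'\le\min\{1/K,\ V/\gamma\}\,g.
\]
\end{lemma}
\begin{proof}
For a difference $a$ and a block $k$, write $u=2^ka/\gamma$. Define
\[
V=\max_{a,k}\ \frac{\xi_k}{u}\,\mathbf 1\{2(1+\xi_k)u\ge1\}.
\]
The $2K$th moment of the term indexed by $(a,k)$ is at most $Cu^{-2K}$. Bounding the indicator by $(2(1+\xi_k)u)^{4K}$ shows that it is also at most $Cu^{2K}$. For fixed $a$, the value $u$ doubles with $k$, so these moments have a bounded sum. Hence $\E[V^{2K}]\le C$.

Now let a quiet block $k$ end with a request. Then $G>0$, so $\cL\ne\hat\cL$. If $g'=0$, then $\hat\cL$ is the unique optimal ordering, so $g>0$ and we are done.

If $g'>0$, then \eqref{eq:wrong} gives $D\le\xi_k$ and $2^kg'\le\xi_k$. By \eqref{eq:close}, the request rule and quietness,
\[
2^kg\ge\frac\gamma{1+\xi_k}-\xi_k\ge\frac\gamma{2(1+\xi_k)}.
\]
Thus $g>0$ and $g'/g\le2\xi_k(1+\xi_k)/\gamma\le1/K$. For $a=g$, the indicator in the definition of $V$ equals one. Therefore $\gamma g'/g\le\xi_k/u\le V$.
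\end{proof}

Let $\mathcal E$ be the event that $\xi_k\le\theta$ for all $k<M$. It always holds for low budgets. Otherwise $\Prob(\mathcal E^c)\le4KL/T^2$.

\begin{lemma}\label{lem:cert}
For middle and high budgets, the following statements hold on $\mathcal E$.

(i) If $2^k\Delta_r\ge4\theta$, then gap $r$ is certified in block $k$.

(ii) If block $k$ ends with a refused request, then $2^kg_k<4K\theta$.
\end{lemma}
\begin{proof}
Part (i) follows from \eqref{eq:close}. Likewise, a gap certified in block $j$ satisfies $2^j\Delta_r\ge2\theta$. By (i), it remains certified in all later blocks.

For (ii), we first show that every gap certified in block $k$ exceeds $g_k$. The refusal means that $N\ge s+m_k$. If $N=0$, no gap is certified. Otherwise, let $j<k$ be the last block with a grant. Then $N\le s+m_j$, so $m_k\le m_j$, and the same gaps are certified in blocks $j$ and $k$. The current ordering is the empirical ordering of block $j$. Hence each certified gap satisfies
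\[
2^jg_k\le\xi_j<2\theta\le2^j\Delta_r.
\]
If $g_k>0$, Lemma~\ref{lem:static}(ii) provides a gap in $(g_k/K,g_k]$. This gap is not certified, so (i) gives $2^kg_k/K<4\theta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:s2}]
Let $H=T$ for low budgets and $H=L$ otherwise. We always have $\Sigma_2\le2T$, so $\mathcal E^c$ contributes at most $C$ to $\E[\Sigma_2]$. This trivial bound for low budgets, and Lemma~\ref{lem:cert}(ii) with \eqref{eq:geo} for the others, give
\begin{equation}\label{eq:crude}
\Sigma_2\le CH\quad\text{on }\mathcal E.
\end{equation}

\textbf{Low and middle budgets.} Here $H=\gamma^{2s+1}$ and $M\le2H$. By \eqref{eq:quiet} and \eqref{eq:crude}, the part of $\mathcal E$ on which some block is not quiet contributes at most $CH^2e^{-\gamma/(8K)}\le C$.

Suppose now that $\mathcal E$ holds and all blocks are quiet. Consider a refusal in block $k$ with $g_k>0$. Let $a_0,\dots,a_N=g_k$ be the inversions of the orderings used so far, and recall that $N\ge s+m_k$. By Lemma~\ref{lem:contract}, all the $a_j$ are positive, and
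\[
a_{j+1}\le\min\{1/K,\ V/\gamma\}\,a_j.
\]

We claim that $4^ka_{N-s}^2\le CH$. For low budgets this holds because $4^k<T$. For middle budgets, Lemma~\ref{lem:static}(ii) provides $N-s+1$ gaps larger than $a_{N-s}/K$. Since $m_k\le N-s$, one of them is not certified. Lemma~\ref{lem:cert}(i) then gives $2^ka_{N-s}<4K\theta$, which proves the claim.

The last $s$ reorderings now yield
\[
4^kg_k^2\le4^ka_{N-s}^2(V/\gamma)^{2s}\le C\gamma V^{2s},
\]
where $V^0=1$. By \eqref{eq:geo}, $\Sigma_2\le C\gamma V^{2s}$ on this event. Its expectation is at most $C\gamma$, since $s<K$.

\textbf{High budgets.} By \eqref{eq:crude}, it suffices to show that the probability of any refusal is at most $C/L$. Let $B$ be the number of blocks that are not quiet.

Suppose that a refusal occurs, and consider the requests up to and including the first refused one. There are at least $s+1$ of them. By Lemmas~\ref{lem:contract} and~\ref{lem:static}(ii), a run of consecutive quiet blocks contains at most $K-1$ of them. Hence
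\[
s+1\le B+(K-1)(B+1).
\]
It follows that $KB\ge S-2K+3\ge S/(2K)$, so $B\ge b$, where $b=\lceil S/(2K^2)\rceil$.

By independence, \eqref{eq:quiet} and the choice of $\gamma$,
\begin{align*}
\Prob(B\ge b)&\le\Big(\frac{eM}b\cdot3Ke^{-\gamma/(8K)}\Big)^b\\
&\le\big(12eK^3z\,e^{-\gamma/(8K)}\big)^b\le z^{-b}.
\end{align*}
Finally, $z\ge\max\{2,L/S\}$ and $S\le2K^2b$, so
\[
z^{-b}\le2^{1-b}S/L\le2K^2/L.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tools}]
The likelihood ratio $\Lambda=d\Prob_p/d\Prob_{p'}$ on $\mathcal F_n$ has one factor for each report, and each factor lies in $[1/3,3]$. Under $p'$, the conditional second moment of a factor belonging to arm $i$ is
\[
1+\frac{(p_i-p_i')^2}{p_i'(1-p_i')}\le\exp(6\|p-p'\|_\infty^2).
\]
The Cauchy--Schwarz inequality $\Prob_p(F)^2\le\E_{p'}[\Lambda^2]\,\Prob_{p'}(F)$ now gives \eqref{eq:com}. On the event in \eqref{eq:force}, each of the slots $n+1,\dots,n'$ has loss at least $\kappa\epsilon$ by Lemma~\ref{lem:static}(i). This gives \eqref{eq:force}.
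\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:peel}]
There is a tied arm $i$ for which the event
\[
F=\{N_n\ge j,\ i\text{ is first among the tied arms in }\cL_n\}
\]
has $\Prob_p(F)\ge q/K$. Obtain $p'$ from $p$ by raising $p_i$ to $1/2+\epsilon(n)$. Then $p'$ has type $(m-1,n')$ for every $n'\ge4n$.

For $0<\delta\le\epsilon(n)/K$, obtain $p^\delta$ from $p'$ by moving the remaining tied arms to $1/2,\ 1/2-\delta,\dots,\ 1/2-(m-2)\delta$. Then $p^\delta\in\cP$ and $\Delta(p^\delta)\ge\delta$. Moreover,
\[
\|p^\delta-p\|_\infty\le\epsilon(n),\qquad\|p^\delta-p'\|_\infty\le K\delta.
\]
Put $u=q^2/(2K^2)$. Since $e^{-3/8}>1/2$, \eqref{eq:com} gives $\Prob_{p^\delta}(F)\ge u$. On $F$, the inversion of $\cL_n$ under $p^\delta$ is at least $\epsilon(n)$. For $4n\le n'\le T$, \eqref{eq:force} therefore gives
\begin{equation}\label{eq:peel}
\Prob_{p^\delta}(F,\ N_{n'}=N_n)\le\frac{8\Gamma\sqrt n}{\kappa\,\delta^\alpha n'}.
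\end{equation}

For (i), take $\delta=\epsilon(n')/K$. The condition on $n'$ makes the right side of \eqref{eq:peel} at most $u/2$. Thus $\Prob_{p^\delta}(N_{n'}\ge j+1)\ge u/2$. Applying \eqref{eq:com} over $n'$ slots shows that this event has probability at least $u^2/8=q^4/(32K^4)$ under $p'$.

For (ii), the conclusion is trivial if $T<4n$. Otherwise take $n'=T$ and $\delta=\epsilon(n)/K$. The budget is exhausted on $F$, so \eqref{eq:peel} gives $u\le32K\Gamma n/(\kappa T)$. This implies (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:level}]
The budget follows by counting levels. If $\ell_1<\ell_0$, then $T\le h_{\ell_0}$ and the regret bound is trivial. Assume that $\ell_1\ge\ell_0$ and $\Delta>0$. Divide any slots after the last level into further blocks, so that \eqref{eq:decomp} applies.

For $\ell_0\le\ell\le\ell_1$, let $\mathcal G_\ell$ be the event that $\xi_k\le\tau_{\ell,k}$ for all $k$. Lemma~\ref{lem:block} gives $\Prob(\mathcal G_\ell^c)\le4Ke^{-2\lambda_\ell}$. We claim that on $\mathcal G_\ell$,
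\begin{equation}\label{eq:level}
2^kg_k\le(2K+1)\tau_{\ell,k}\quad\text{for all }k.
\end{equation}

For blocks run at level at most $\ell$, this follows from the reordering rule and \eqref{eq:close}. Suppose that a reordering at level $\ell$ takes the inversion from $g$ to $g'$. Then $2^kg\ge(2K-1)\tau_{\ell,k}$ and $2^kg'\le\tau_{\ell,k}$, so $g>0$ and $g'\le g/K$. By Lemma~\ref{lem:static}(ii), the ordering is optimal once level $\ell$ is complete. From then on $G\le\xi_k\le\tau_{\ell,k}$, so the ordering never changes. This proves \eqref{eq:level}.

Since $g_k\le g_k^{1+\alpha}/\Delta^\alpha$, on $\mathcal G_\ell$ we have
\[
\sum_{k<M}4^kg_k\le\frac C{\Delta^\alpha}\sum_{k\ge0}2^{-(\alpha-1)k}\tau_{\ell,k}^3\le\frac{C\lambda_\ell^{3/2}}{\Delta^\alpha}.
\]
Use this bound for the smallest $\ell$ such that $\mathcal G_\ell$ holds, and the bound $2T$ if there is none. We obtain
\[
\cR_p(T)\le\frac C{\Delta^\alpha}\Big(\lambda_{\ell_0}^{3/2}+\sum_{\ell=\ell_0}^{\ell_1-1}\lambda_{\ell+1}^{3/2}e^{-2\lambda_\ell}\Big)+CTe^{-2L}.
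\]
Each summand is at most $e^{-h_\ell/2}$, so the sum is bounded.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rec}]
The budget is again immediate, and we may assume that $\ell_1\ge\ell_0$ and $\Delta>0$. Consider level $\ell$, and write $\tau=\sqrt{8\lambda_\ell}$ and $k_\ell=\lceil3\lambda_\ell\rceil$.

Block $k+1$ of this level is run only if block $k$ has $D<\tau$, which requires $\xi_k>2^k\Delta-\tau$. Given the past, the expected length of the level is therefore at most
\[
C\Big(1+\sum_{k:\,2^k\Delta\le2\tau}4^k+\sum_{k\ge0}4^ke^{-4^k\Delta^2/8}\Big)\le\frac{C\lambda_\ell}{\Delta^2}.
\]
Since $h_{\ell+1}\ge2h_\ell$, we have $\sum_{\ell\le\ell_1}\lambda_\ell\le3L$. This gives the bound on the time at which the last level ends.

Let $a_\ell$ be the inversion after level $\ell$. If the level stops with $D\ge\tau$ and $a_\ell>0$, then \eqref{eq:wrong} shows that one of its blocks has noise at least $\tau$. If it stops at the time limit, then $a_\ell\le2^{-k_\ell}\xi_{k_\ell}$. Hence
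\[
\E[a_\ell]\le2K(k_\ell+1)e^{-4\lambda_\ell}+C2^{-k_\ell}\le Ce^{-2\lambda_\ell}.
\]
By Lemma~\ref{lem:static}(i),
\[
\cR_p(T)\le\frac C{\Delta^2}\Big(\lambda_{\ell_0}+\sum_{\ell=\ell_0}^{\ell_1-1}\lambda_{\ell+1}e^{-2\lambda_\ell}\Big)+CTe^{-2L}.
\]
Each summand is at most $e^{-h_\ell}$, so the regret is at most $C/\Delta^2$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:level_lb} and~\ref{thm:rec_lb}]
We may assume that $\Gamma\ge1$. For an integer $x\in[1,T]$, say that $(j,x)$ is \emph{reached} if some $p\in\cP$ satisfies $\Prob_p(N_x\ge j)\ge1/x$. In that case $S\ge j$. The pair $(0,1)$ is reached.

Put $w=K-1$ if $\alpha<2$, and $w=1$ otherwise. We show that there is a constant integer $a\ge6$ with the following property: if $(j,x)$ is reached and $a^x\le T$, then $(j+w,a^x)$ is reached.

\textbf{Case $1<\alpha<2$.} Put $n=6^x$. The likelihood ratio bound gives $\Prob_{p^0}(N_n\ge j)\ge3^{-x}/x\ge1/n$. Choose an integer $d$ such that every $v\ge6$ satisfies
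\[
v^{d(1-\alpha/2)}\ge C_1\Gamma v^{5/2}\quad\text{and}\quad v^d\ge32K^4v^4.
\]
Lemma~\ref{lem:peel}(i) turns probability $1/v$ at time $v$ into probability $1/v^d$ at time $v^d$, with one more reordering and one fewer tied arm. Starting from $p^0$ and $v=n$, we can apply it $K-1$ times. This proves the property with $a=6^{d^{K-1}}$.

\textbf{Case $\alpha\ge2$.} Recall the instances $p^\pm$ from the proof of Theorem~\ref{thm:lb}. For some $p'\in\{p^+,p^-\}$, the event
\[
F=\{N_x\ge j,\ g_{p'}(\cL_x)\ge1/(2K)\}
\]
has $\Prob_p(F)\ge1/(2x)$. Hence $\Prob_{p'}(F)\ge3^{-x}/(2x)\ge6^{-x}$. If $a\ge12$ is a large enough constant, \eqref{eq:force} gives
\[
\Prob_{p'}(F,\ N_{a^x}=N_x)\le\frac{\Gamma(2K)^{\alpha+1}}{\kappa(a^x-x)}\le\frac{6^{-x}}2.
\]
Thus $\Prob_{p'}(N_{a^x}\ge j+1)\ge6^{-x}/2\ge a^{-x}$, as required.

\textbf{Iteration.} Let $x_0=1$ and $x_{r+1}=a^{x_r}$. Then $S\ge wr$ whenever $x_r\le T$. The numbers $z_r=2x_r\log a$ satisfy $z_{r+1}\le e^{z_r}$, because $2\log a\le a$. Choose a constant $r_0$ with $h_{r_0}\ge z_0$. Then $x_r\le z_r\le h_{r+r_0}$ for all $r$.

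Take $r=\log^*T-r_0-1$. If $r\ge0$, then $x_r<T$ and so $S\ge wr$. If $r<0$, this inequality is trivial. In both cases $S\ge w\log^*T-C$.
\end{proof}

\end{document}
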